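# Beyond Strong Amalgamability: Exact Conditions for Quantifier-Free Interpolation in Disjoint Unions of Countable One-Sorted Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruttomesso, Ghilardi and Ranise showed that the disjoint union of two stably infinite, strongly sub-amalgamable theories has quantifier-free interpolation. For a given pair of theories, this condition is not necessary. Working with countable one-sorted signatures, we determine exactly which pairs of quantifier-free interpolating theories have a quantifier-free interpolating disjoint union. The criterion is a finite list of patterns for permutation groups attached to the two components, and it does not assume stable infiniteness. If both theories have infinite models and one has no finite substructures (as happens with arithmetic), the criterion becomes numerical and needs no interpolation hypothesis on the components. Each theory has a level in $\{0,\dots,6,\infty\}$, and the union has quantifier-free interpolation iff the two levels add up to at most $6$.

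## 1 Introduction

Verification tools use quantifier-free interpolants to refine abstractions, and their background theories are usually assembled from smaller ones. One therefore wants to read off from $T_1$ and $T_2$ whether $T_1\cup T_2$ has such interpolants. This paper solves that problem for interpolating theories in disjoint, countable, one-sorted signatures.

We start from the work of Bruttomesso, Ghilardi and Ranise [4]. They proved that the union interpolates if both components are stably infinite and *strongly sub-amalgamable*. They also proved that strong sub-amalgamability is necessary when the other component is a free theory with a unary predicate. Lipparini [8, Proposition 8.1] later showed that strong amalgamation passes to disjoint unions without stable infiniteness.

These results do not decide an arbitrary pair. The theory of an involution with at most one fixed point is not strongly sub-amalgamable. Nevertheless, its union with the theory of a second involution, without fixed points, has quantifier-free interpolation. Its union with the theory of rational vector spaces does not. Both facts follow from our two results.

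(*a*) If $T_1$ and $T_2$ have quantifier-free interpolation, then $T_1\cup T_2$ has it iff any two countable substructures of equal cardinality, one for each theory, *match* according to an explicit list of patterns (Section 3). The hypothesis of [4] corresponds to the first pattern.

(*b*) Every theory $T$ with an infinite model has a *level* $\ell(T)\in\{0,\dots,6,\infty\}$. If $T_1,T_2$ have infinite models and one of them has no finite substructures, then
$$T_1\cup T_2\text{ has quantifier-free interpolation}\iff \ell(T_1)+\ell(T_2)\le 6$$
(Section 4). Strongly sub-amalgamable theories have level at most $3$, and all seven finite levels occur.

The proofs follow the elements that an amalgam is forced to identify. Identifications forced by $T_1$ may force further ones in $T_2$, then in $T_1$ again, and so on. The main point is that, when the union amalgamates, this exchange either stops after two rounds or goes on forever with exactly one new element per round. Proofs are collected in Appendix A.

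## 2 Formal Preliminaries

*All signatures are one-sorted and countable*, where countable includes finite. As in [4], substructures may be empty. A structure and its support are denoted by the same letter. A map is *over* $A$ if it fixes $A$ pointwise, and a formula or term is *over* $A$ if its parameters lie in $A$.

**Interpolation and amalgamation.** A theory $T$ has *quantifier-free interpolation* if, for all quantifier-free $\phi,\psi$ with $\phi\wedge\psi\vdash_T\bot$, some quantifier-free $\theta$ in their common variables satisfies $\phi\vdash_T\theta$ and $\theta\wedge\psi\vdash_T\bot$.

Let $\mathcal K(T)$ be the class of substructures of models of $T$. It is closed under unions of chains. Its countable members are called *$T$-bases*. A base is *unbounded* if it extends to an infinite model of $T$, and *bounded* otherwise. All bases of a stably infinite theory are unbounded.

We say that $T$ *amalgamates over* $A$ if any two members of $\mathcal K(T)$ extending $A$ embed over $A$ into a third. It does so *strongly* if the two images can be made to meet in $A$ only. The theory is *(strongly) sub-amalgamable* if it amalgamates (strongly) over every member of $\mathcal K(T)$. The following extends a result of Bacsich [1].

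**Theorem 2.1** ([4, Theorem 3.2]). *Quantifier-free interpolation is equivalent to sub-amalgamability.*

By compactness, (strong) sub-amalgamability can be tested on bases and their countable extensions. Likewise, amalgamation over all infinite bases implies amalgamation over all infinite members of $\mathcal K(T)$.

**Universal domains.** Call a base $A$ *admissible* if $T$ amalgamates over every member of $\mathcal K(T)$ extending $A$. If $T$ has quantifier-free interpolation, every base is admissible. If $T$ amalgamates over all infinite bases, every infinite base is admissible.

A *universal domain* for $A$ is an extension $U\in\mathcal K(T)$ of $A$ such that:

- **(U1)** for each base $B$ with $A\subseteq B\subseteq U$, every base extending $B$ embeds into $U$ over $B$;
- **(U2)** every isomorphism over $A$ between two such bases $B$ extends to an automorphism of $U$.

This notion and the next two lemmas are standard model theory (cf. [6]). Proofs are included for completeness.

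**Lemma 2.2.** *Every admissible base $A$ has a universal domain. Any such domain is uncountable if $A$ is unbounded, and finite otherwise.*

Fix $U$, and put $\Omega=U\setminus A$ and $G=\mathrm{Aut}(U/A)$. Elements of $\Omega$ are called *points*. Tuples or sets in the same $G$-orbit are *conjugate*. By (U2), two countable tuples are conjugate iff they have the same quantifier-free type over $A$. Thus their conjugacy can be tested on finite subtuples.

For countable $X\subseteq\Omega$, let $G_{(X)}$ be its pointwise stabilizer, and let $\mathrm{cl}(X)$ be the set of points with finite $G_{(X)}$-orbit. We call $X$ *closed* if $\mathrm{cl}(X)=X$. A quantifier-free formula in one variable is *algebraic* if it has finitely many solutions in $U$.

**Lemma 2.3.** *Let $X,X',C\subseteq\Omega$ be countable.*

*(a) A point lies in $\mathrm{cl}(X)$ iff it satisfies an algebraic formula over $A\cup X$. The operator $\mathrm{cl}$ is a finitary closure operator, and $A\cup\mathrm{cl}(X)$ is a base.*

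*(b) If $X$ is closed, an algebraic formula over $A\cup X$ has no solution outside $A\cup X$ in any member of $\mathcal K(T)$ extending $A\cup X$.*

*(c) If $C\subseteq X\cap X'$ is closed, then $gX\cap X'=C$ for some $g\in G_{(C)}$.*

## 3 Matching bases and quantifier-free interpolation

We first isolate the features of a single theory that matter for combination.

**Definition 3.1.** Let $A$ be an admissible base and put $E=\mathrm{cl}(\emptyset)$. The *defect* of $A$ is $|E|$. If $A$ is unbounded, it is called:

- *transitive* if $\Omega\setminus E$ is a single orbit;
- *symmetric* if, for every $n$, all $n$-tuples of distinct points of $\Omega\setminus E$ are conjugate under $G_{(E)}$;
- *twinned* if $\Omega\setminus E$ has a $G$-invariant partition into two-element sets $\{x,x^*\}$ such that, for every $n$, all $n$-tuples with entries in $n$ different pairs are conjugate.

These notions, and the matching patterns below, depend only on the quantifier-free types over $A$ that are consistent with $T$. The choice of $U$ is therefore irrelevant.

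**Proposition 3.2.** *A theory amalgamates strongly over an admissible base iff that base has defect $0$.*

### 3.1 An exact modularity theorem

From now on $T_1,T_2$ have disjoint signatures, $A_i$ is an admissible $T_i$-base, and $U_i,\Omega_i,G_i,\mathrm{cl}_i,E_i$ are its associated data.

For finite sets $X_i\subseteq\Omega_i$ of equal size, write $X_1\perp X_2$ if any two bijections $\pi,\rho:X_1\to X_2$ satisfy $\rho=g_2\pi g_1^{-1}$ for some $g_i\in G_i$. Once the two sets are identified, this says that the permutation groups induced on them have the full symmetric group as their product.

**Definition 3.3.** Unbounded bases $A_1,A_2$ *match* if, possibly after exchanging the indices, $E_2=\emptyset$ and one of the following holds, where $k=|E_1|$.

- **(M1)** $k=0$.
- **(M2)** $A_2$ is symmetric.
- **(M3)** $k$ is finite, $A_1$ is symmetric, and all $k$-subsets of $\Omega_2$ are conjugate to one set $Y$ with $E_1\perp Y$.
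- **(M4)** $k$ is finite, and there are finite closed sets $X_1\perp X_2$ with two properties. Every subset of $\Omega_1$ of size $|X_1|$ containing $E_1$ is conjugate to $X_1$. The closure of every $k$-subset of $\Omega_2$ is conjugate to $X_2$.
- **(M5)** $k=1$ and both bases are twinned.

One more pattern takes care of theories that are not stably infinite.

**Definition 3.4.** Suppose $|A_1|=|A_2|$ and one of the bases is bounded. Let $S$ be the set of $n$ such that each $A_i$ extends to an $n$-element model of $T_i$; it is finite by compactness. The bases *match* if $S$ is empty, or if there are models $N_i\supseteq A_i$ of $T_i$, of size $\max S$, such that:

- every model of $T_i$ extending $A_i$ whose size lies in $S$ embeds into $N_i$ over $A_i$;
- $(N_1\setminus A_1)\perp(N_2\setminus A_2)$, with the groups $\mathrm{Aut}(N_i/A_i)$ in place of $G_i$.

**Theorem 3.5.** *Let $T_1,T_2$ be theories with quantifier-free interpolation in disjoint signatures. Then $T_1\cup T_2$ has quantifier-free interpolation iff every $T_1$-base matches every $T_2$-base of the same cardinality.*

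Suppose both theories are strongly sub-amalgamable. Unbounded bases then match by (M1). A bounded base has $\Omega=E=\emptyset$, so it has no proper extension and Definition 3.4 holds trivially. Thus [4, Corollary 3.4] is a special case, even with stable infiniteness omitted.

**Examples.** In each of the following, $T_1$ is not strongly sub-amalgamable, yet $T_1\cup T_2$ has quantifier-free interpolation.

(M2) Take the theory of fields and the theory of pure equality. All bases of the latter are symmetric and have defect $0$.

(M3) Let $T_1$ say that a predicate $P$ holds of at most one element. Let $T_2$ be the theory of $\mathbb Q$-vector spaces, with a function symbol for each scalar. A $T_1$-base is symmetric and has defect $0$ or $1$, according to whether it meets $P$. Every $T_2$-base is transitive and has defect $0$.

(M4) Let $T_1$ have the axioms
$$f(x)\ne x,\qquad f(x)=f(y)\vee f(x)=f(f(y)).$$
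The range of $f$ consists of two elements, which $f$ exchanges. Nonempty bases contain both, and unions provide strong amalgams over them. Over the empty base one amalgamates by identifying the ranges. That base has defect $2$, and all its $3$-sets containing $E_1$ are closed and conjugate.

Let $T_2$ be the theory of Steiner quasigroups: $xx=x$, $xy=yx$, $x(xy)=y$. It is strongly sub-amalgamable, because the union of two triple systems over a subsystem is a partial system, which can be completed by adding new points. Over the empty base, two points generate a closed triple with automorphism group $\mathrm{Sym}(3)$. So the empty bases match with $k=2$ and $|X_i|=3$.

(M5) Take the two involutions of the Introduction. A $T_1$-base containing a fixed point has defect $0$. The other $T_1$-bases are twinned and have defect $1$. Every $T_2$-base is twinned and has defect $0$.

## 4 Levels and quantifier-free interpolation

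Every infinite base of one theory must match every infinite base of the other. This constraint reduces the relevant information about a theory to one number.

**Definition 4.1.** Let $T$ have an infinite model. If $T$ fails to amalgamate over some infinite base, put $\ell(T)=\infty$. Otherwise, the *level* $\ell(T)$ is the least $n$ such that every infinite base satisfies condition $n$ below. Each condition implies the next.

| $n$ | Condition on the base | A theory of level $n$ |
|---|---|---|
| 0 | defect 0 and symmetric | pure equality |
| 1 | defect 0, and either symmetric or twinned | involution without fixed points |
| 2 | defect 0 and transitive | $\mathbb Q$-vector spaces |
| 3 | defect 0 | free unary predicate |
| 4 | defect at most 1; symmetric if the defect is 1 | predicate with at most one element |
| 5 | defect at most 1; symmetric or twinned if the defect is 1 | involution with at most one fixed point |
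| 6 | none | fields |

**Theorem 4.2.** *Let $T_1,T_2$ be theories in disjoint signatures, each having an infinite model. Then $T_1\cup T_2$ amalgamates over all its infinite bases iff*
$$\ell(T_1)+\ell(T_2)\le6 .$$
*Hence this inequality is necessary for $T_1\cup T_2$ to have quantifier-free interpolation. It is also sufficient if one of the theories has no finite base.*

### 4.1 Levels at work

Presburger arithmetic in the signature $0,1,+,-,<$ with divisibility predicates has no finite base. It eliminates quantifiers, so its level is finite. Take the base generated by a nonstandard multiple $a$ of $6$. Both $a/2$ and $a/3$ belong to $E$, so the level is $6$. Therefore *the disjoint union of Presburger arithmetic with a theory $T$ having an infinite model has quantifier-free interpolation iff $\ell(T)=0$*. The known failure with a free unary predicate [3] is one instance.

The theorem also gives wide classes of combinations in which the hypothesis of [4] is unavoidable. Say that $T$ *splits* if, in some model, a quantifier-free formula $\phi(y)$ with parameters has infinitely many solutions and infinitely many non-solutions.

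**Corollary 4.3.** *Suppose that $T_1$ has no finite base, $T_2$ splits, and their disjoint union has quantifier-free interpolation. Then $T_1$ is strongly sub-amalgamable.*

**Corollary 4.4.** *Let $T_1,\dots,T_n$, with $n\ge3$, have pairwise disjoint signatures, infinite models and nonzero levels. Suppose one of them has no finite base. Then their union has quantifier-free interpolation iff all the levels are at most $3$.*

### 4.2 A comparison with the generic combinations of [2]

The closest earlier classification is due to Bodirsky and Greiner [2, Proposition 1.1]. Two countably infinite $\omega$-categorical structures in disjoint relational signatures have a generic combination iff neither has algebraicity, or one has an automorphism group that is $n$-transitive for all $n$. These alternatives are the ancestors of (M1) and (M2).

Theorem 4.2 gives a parallel dichotomy for relational signatures. There $A\cup\{x\}$ is always a base, so Lemma A.7 excludes levels $1$ and $2$. For finite levels, the inequality then says that both are at most $3$ or one is $0$. The pairs of levels $(4,1)$, $(4,2)$ and $(5,1)$ require function symbols.

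## 5 Conclusion and Related Work

For countable one-sorted signatures, Theorem 3.5 turns the sufficient condition of [4] into an exact one. Theorem 4.2 shows that, over infinite bases, strong amalgamation is the middle step of a seven-step scale.

Ghilardi and Gianola [5] extend the sufficient condition in another direction, to overlapping signatures. In that setting, Lipparini [9, Theorem 3.4 and Remark 3.3(c)] gives a criterion that is exact for inductive theories under a compatibility assumption. It quantifies over the amalgamation problems of the union, whereas ours compares invariants of the components.

Kruckman, Tran and Walsberg [7, Theorem 1.3] describe types in interpolative fusions by iterating the algebraic closures of the components. Lemma A.4 adapts that idea, together with the gluing of models underlying the Nelson–Oppen method [10]. Our contribution is to classify the cases in which the iterated closure is unique. An analogous programme, asking which theories can be combined with which for decidability, is pursued in [12].

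Our results concern the existence of interpolants. If the union has a decidable satisfiability problem, they can be found by enumeration. We do not give a modular algorithm like that of [4] for the new patterns, nor do we treat many-sorted signatures.

## A Proofs

### A.1 Proofs for Section 2

*Proof of Lemma 2.2.* Let $N\in\mathcal K(T)$ extend $A$. Amalgamation lets us enlarge $N$ to solve any one instance of (U1). It also lets us extend any isomorphism $f$ over $A$ between substructures of $N$ to an embedding of $N$ into a larger member of $\mathcal K(T)$. Alternating between $f$ and $f^{-1}$ and taking unions of chains, we can extend all members of a given set of such isomorphisms to automorphisms of one extension of $N$.

Build a continuous chain $(N_\alpha)_{\alpha<\omega_1}$ with $N_0=A$. In $N_{\alpha+1}$, solve all instances of (U1) and (U2) concerning bases inside $N_\alpha$, and extend all automorphisms constructed earlier. Each countable subset of the union lies in some $N_\alpha$, so the union is a universal domain.

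If $A$ is bounded, every universal domain $U$ is finite. Otherwise $U$ is infinite by (U1). If it were countable, compactness would give a base properly extending $U$, contradicting (U1) for $B=U$. ∎

*Proof of Lemma 2.3.* (a) The solutions of an algebraic formula over $A\cup X$ have finite $G_{(X)}$-orbits. If a point satisfies no such formula, compactness and (U1) give infinitely many realizations in $U$ of its quantifier-free type over $A\cup X$. They lie in one $G_{(X)}$-orbit by (U2).

It follows that $\mathrm{cl}$ is finitary and $\mathrm{cl}(X)$ is countable. For finite $F\subseteq\mathrm{cl}(X)$, the group $G_{(X\cup F)}$ has finite index in $G_{(X)}$. This gives idempotence. The value of a term over $A\cup\mathrm{cl}(X)$ satisfies an algebraic formula over that set, so the set is a substructure.

(b) By (U1), a new solution would give a solution in $U\setminus(A\cup X)$, contradicting (a).

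(c) Neumann's separation lemma [11] says that a group acting with only infinite orbits can move any finite set off any other finite set. Apply it to $G_{(C)}$ acting on $\Omega\setminus C$. It shows that the quantifier-free type of $X\setminus C$ over $A\cup C$, together with the inequalities excluding the points of $X'$, is finitely satisfiable in $U$. By compactness and (U1), it is realized in $U$. Now use (U2). ∎

### A.2 Proofs for Section 3

*Proof of Proposition 3.2.* If $E=\emptyset$, embed two countable extensions of $A$ into $U$ and separate them by Lemma 2.3(c). If $E\neq\emptyset$, two copies of $A\cup E$ have no strong amalgam, by Lemma 2.3(b). ∎

The following observations and Lemmas A.1–A.3 concern one unbounded admissible base $A$. We have
$$
\begin{aligned}
\mathrm{cl}(X)&=E\cup X &&\text{if $A$ is symmetric},\\
\mathrm{cl}(X)&=E\cup X\cup\{x^*:x\in X\setminus E\} &&\text{if $A$ is twinned}.
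\end{aligned}\tag{1}
$$
Indeed, it suffices to consider finite $X\subseteq\Omega\setminus E$. The points on the right have finite $G_{(X)}$-orbits, and the remaining points form one infinite orbit.

**Lemma A.1.** *Let $F\subseteq\Omega$ be finite and $G$-invariant. Suppose that for every $n$ there are integers $d_1,\dots,d_n\ge2$ such that all sequences $(V_1,\dots,V_n)$ of pairwise disjoint subsets of $\Omega\setminus F$ with $|V_r|=d_r$ are conjugate. Then, for every $n$, all $n$-tuples of distinct points of $\Omega\setminus F$ are conjugate under $G_{(F)}$.*

*Proof.* Let $\phi(y_1,\dots,y_n)$ be quantifier-free over $A\cup F$. Let $\Delta$ be the finite set of formulae obtained from it by permuting $F$. By Ramsey's theorem, there is an infinite sequence of distinct points of $\Omega\setminus F$ on whose increasing $n$-tuples each formula of $\Delta$ has constant truth value. Consecutive segments give one sequence $(V_r)$ such that each formula of $\Delta$ is constant on $V_1\times\dots\times V_n$. Since $G$ permutes $\Delta$, the same holds for every sequence $(V_r)$.

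Two injective tuples differing in one entry lie in a common such product, because $d_r\ge2$. Any two injective tuples are joined by a series of one-entry changes, passing through a third tuple disjoint from both. Hence they agree on $\phi$. As $\phi$ was arbitrary, (U2) applies. ∎

**Lemma A.2.** *Let $D\subseteq\Omega$ be finite, with setwise stabilizer $H$. Suppose $y'\in\mathrm{cl}(D\cup\{y\})$ for two distinct points $y,y'\notin D$. Then $H$ is not transitive on the $c$-subsets of $\Omega\setminus D$ for any $2\le c\le\aleph_0$.*

*Proof.* View the $H$-orbit of $(y,y')$ as a directed graph on $\Omega\setminus D$. The group $G_{(D\cup\{y\})}$ has finite index in the stabilizer of $y$ in $H$. So $y$ has finite out-degree $d$, and every out-degree is $d$ or $0$. Thus $n$ vertices span at most $dn$ edges, and the underlying graph has no infinite clique. By Ramsey's theorem it has an infinite independent set. Therefore some $c$-sets span an edge and others do not. ∎

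**Lemma A.3.** *Let $C$ be a finite closed set, and let $a,b\ge1$ be integers such that $|\mathrm{cl}(C\cup P)\setminus C|=a+b$ for every $a$-subset $P$ of $\Omega\setminus C$. Let $D=\mathrm{cl}(C\cup P)$ for one such $P$, and let $y\in\Omega\setminus D$. Then $|\mathrm{cl}(D\cup\{y\})\setminus D|\ge2$, and equality implies $a=b=1$.*

*Proof.* Call the sets $\mathrm{cl}(C\cup P)\setminus C$ *blocks*. Any $a$ points of a block determine a block contained in it and of the same size. Hence distinct blocks share at most $a-1$ points.

Put $L=D\setminus C$. For each $(a-1)$-subset $Q$ of $L$, let $L_Q$ be the block through $Q\cup\{y\}$. It meets $L$ exactly in $Q$, so it has $b+1$ points in $\mathrm{cl}(D\cup\{y\})\setminus D$. This proves the inequality.

If that difference is $\{y,y'\}$, then $b=1$ and $L_Q=Q\cup\{y,y'\}$ for every $Q$. If also $a\ge2$, choose distinct $Q,Q'$ sharing $a-2$ points. Then the distinct blocks $L_Q,L_{Q'}$ share $a$ points, a contradiction. ∎

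**Links and their cores.** Put $T=T_1\cup T_2$. Let $A_1,A_2$ be unbounded admissible bases on the same support, and let $A$ be the structure having them as reducts.

A *link* is a bijection $\pi$ from a countable subset of $\Omega_1$ (side 1) onto a countable subset of $\Omega_2$ (side 2). Its *conjugates* are the links $g_2\pi g_1^{-1}$ with $g_i\in G_i$. A link is *closed* if its domain and range are closed. Every link extends to a closed one: close its two sides alternately, assign unused points of the opposite side to the added points, and take the union after $\omega$ steps.

Gluing $A_1\cup\operatorname{dom}\pi$ and $A_2\cup\operatorname{ran}\pi$ along a closed link $\pi$ gives a structure $B_\pi\supseteq A$. It is a $T$-base. Indeed, each reduct extends to a countable model of $T_i$ with infinitely many additional elements, and these additional elements can be identified bijectively. Conversely, every $T$-base extending $A$ embeds over $A$ into some $B_\pi$: apply (U1) to its two reducts and close the resulting link.

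The *stages* $\pi^j$ of a closed link $\pi$ are the following restrictions of $\pi$. Put $\pi^0=\emptyset$. For odd $j$, let $\operatorname{dom}\pi^j=\mathrm{cl}_1(\operatorname{dom}\pi^{j-1})$. For even $j>0$, let $\operatorname{ran}\pi^j=\mathrm{cl}_2(\operatorname{ran}\pi^{j-1})$.

The union of the stages is the *core* of $\pi$. It is the least closed link contained in $\pi$, so it does not depend on which side is closed first. A conjugation between cores carries stages to stages.

Call $\pi^j\setminus\pi^{j-1}$ the $j$-th *layer*. It is *forced* on the side whose closure was taken and *free* on the other side. We shall repeatedly use the following fact.

> **(F)** Keep $\pi^{j-1}$ fixed. Assign to the forced points of layer $j$, in any injective way, points of the free side not used by $\pi^{j-1}$. The result is the $j$-th stage of a closed link with the same earlier stages as $\pi$.

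To see this, extend the result to a closed link.

**Lemma A.4.** *$T$ amalgamates over $A$ iff all closed links have conjugate cores. If $E_1=E_2=\emptyset$, it amalgamates strongly over $A$.*

*Proof.* Suppose the cores are conjugate, and take closed links $\pi,\rho$. After conjugating, we may assume that they have the same core $\gamma$. Apply Lemma 2.3(c) on both sides to move $\rho$, keeping $\gamma$ fixed, so that the domains meet only in $\operatorname{dom}\gamma$ and the ranges only in $\operatorname{ran}\gamma$. Then $\pi\cup\rho$ is a link. For a closed link $\sigma$ extending it, $B_\sigma$ amalgamates $B_\pi$ and $B_\rho$. If $E_1=E_2=\emptyset$, all cores are empty and this amalgam is strong.

Conversely, view $B_\pi$ and $B_\rho$ inside an amalgam $N$ over $A$. We show by induction that their $j$-th stages occupy the same subset of $N$. Suppose both $(j-1)$-th stages occupy $Z$, and let $i$ be the forced side of layer $j$. The two copies of $Z$ in $U_i$ have the same quantifier-free type over $A_i$, so they are conjugate. Hence the same formulae of the $i$-th signature over $A\cup Z$ are algebraic for both copies. By Lemma 2.3(a),(b), each $j$-th stage occupies exactly the solutions of these formulae in $N\setminus A$.

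The two cores thus define the same substructure of $N$. Applying (U2) to its reducts shows that they are conjugate. ∎

**Proposition A.5.** *For unbounded admissible $A_1,A_2$, the theory $T$ amalgamates over $A$ iff $A_1,A_2$ match. In that case, if $k=|E_1|$ is finite, all $k$-subsets of $\Omega_2$ are conjugate.*

*Proof.* We use Lemma A.4 in both directions. **Suppose first that the bases match**, with $E_2=\emptyset$.

Under (M1), all cores are empty.

Under (M2), the core of $\pi$ is $\pi^1$, by (1). All injections $E_1\to\Omega_2$ are conjugate because $A_2$ is symmetric.

Under (M3), the core is $\pi^2$, again by (1). Given $\pi,\rho$, the conditions on $Y$ let us conjugate so that $\pi^1=\rho^1$. The two cores then have the same range, and $(\rho^2)^{-1}\pi^2$ fixes $E_1$ pointwise. Since $A_1$ is symmetric, this map extends to an element of $G_1$, which conjugates the cores.

Under (M4), the range of $\pi^2$ is conjugate to $X_2$. Its domain has size $|X_1|$ and contains $E_1$, so it is conjugate to $X_1$ and is closed. Hence every core is conjugate to a bijection $X_1\to X_2$. All these bijections are conjugate because $X_1\perp X_2$.

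Under (M5), write $E_1=\{e\}$. By (1) and induction on stages, every core has the form
$$e\mapsto y_1,\qquad x_r\mapsto y_r^*,\qquad x_r^*\mapsto y_{r+1}\qquad(r\ge1),$$
where the $x_r$ lie in different pairs, and so do the $y_r$. Any two such sequences on the same side are conjugate, since their finite initial segments are. So the cores are conjugate.

**Suppose now that all cores are conjugate.** If both $E_i$ were nonempty, there would be closed links $\pi,\rho$ with $\pi(E_1)\cap E_2\ne\emptyset$ and $\rho(E_1)\cap E_2=\emptyset$. Their cores would not be conjugate. We may therefore assume $E_2=\emptyset$. We may also assume $E_1\ne\emptyset$, since otherwise (M1) holds.

The size $k_j$ of layer $j$ is the same for all closed links, and $k_1=k$. If $k$ is finite, then by (F) all injections $E_1\to\Omega_2$ are conjugate. Consequently
$$\text{all $k$-subsets $Y$ of $\Omega_2$ are conjugate, and } E_1\perp Y. \tag{2}$$
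This proves the last assertion of the proposition, which is trivial when $E_1=\emptyset$. There are four cases.

*Case 1: $k_1$ is infinite.* The set $E_1$ is a union of infinitely many finite orbits. Given $n$, choose disjoint finite $G_1$-invariant sets $D_1,\dots,D_n\subseteq E_1$ of size at least $2$. By (F), every sequence of disjoint subsets of $\Omega_2$ of these sizes has the form $(\pi(D_r))_r$. All such sequences are conjugate, since $G_1$ preserves each $D_r$. Lemma A.1 with $F=\emptyset$ gives (M2).

*Case 2: $k_1$ is finite and $k_2$ is infinite.* Fix a first stage, with range $Y$. The setwise stabilizer $H$ of $Y$ in $G_2$ has finite orbits on the infinite set $\mathrm{cl}_2(Y)\setminus Y$. Choose disjoint finite $H$-invariant subsets $D_1,\dots,D_n$ of this set, of size at least $2$.

By (F), every sequence of disjoint subsets of $\Omega_1\setminus E_1$ of these sizes is $(\pi^{-1}(D_r))_r$ for some $\pi$ with the chosen first stage. A conjugation $(g_1,g_2)$ between two such cores has $g_2\in H$, so $g_1$ conjugates the two sequences. By Lemma A.1 with $F=E_1$, the base $A_1$ is symmetric. With (2), this gives (M3).

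*Case 3: $k_1,k_2$ are finite and $k_3=0$.* Every core is a second stage, of size $m=k_1+k_2$. Let $X_1,X_2$ be the domain and range of one core. By (F), every $m$-subset of $\Omega_1$ containing $E_1$ is the domain of a core, and the closure of every $k$-subset of $\Omega_2$ is the range of a core. Moreover, every bijection $X_1\to X_2$ is a closed link of size $m$, hence its own core. Conjugacy of cores now gives (M4).

*Case 4: $k_1,k_2$ are finite and $k_3>0$.* Then $k_2>0$, since otherwise the first stage would be closed. We claim:

> If $k_1,\dots,k_{j+1}$ are finite and positive and $k_{j+2}>0$, then $k_{j+2}=1$ and $k_{j+3}>0$. Moreover, $k_{j+3}=1$ implies $k_j=k_{j+1}=1$.

Work on the side $s$ on which layer $j$ is free. Let $C$ and $D$ be the finite sets occupied there by $\pi^{j-1}$ and $\pi^{j+1}$. The set $C$ is closed; for $j=1$ this is the assumption $E_2=\emptyset$. By (F), any $k_j$-subset of $\Omega_s\setminus C$ can serve as layer $j$. So Lemma A.3 applies with $a=k_j$ and $b=k_{j+1}$. In particular, $D\cup\{y\}$ is not closed for any $y\in\Omega_s\setminus D$.

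By (F) again, any $k_{j+2}$-subset of $\Omega_s\setminus D$ can serve as layer $j+2$, with $\pi^{j+1}$ unchanged. These subsets are therefore conjugate under the setwise stabilizer of $D$. Lemma A.2 forces $k_{j+2}=1$. It follows that
$$1+k_{j+3}=|\mathrm{cl}_s(D\cup\{y\})\setminus D|,$$
and Lemma A.3 gives the rest of the claim.

By induction, $k_j=1$ for all $j\ge3$. The last part of the claim, for $j=1$, then gives $k_1=k_2=1$.

Fix either side $s$. By (F), for each $y\in\Omega_s\setminus E_s$ the set $\mathrm{cl}_s(\{y\})\setminus E_s$ is a two-element set $\{y,y^*\}$. The closure of $y^*$ is contained in that of $y$ and has the same size. So these pairs form an invariant partition.

Let $y_1,\dots,y_n$ lie in different pairs. Repeated use of (F) gives a closed link whose first $n$ free layers on side $s$ are $\{y_1\},\dots,\{y_n\}$. Indeed, the forced layer following $\{y_r\}$ is exactly $\{y_r^*\}$, so $y_{r+1}$ is still unused. Hence all such tuples are conjugate. Both bases are twinned, and (M5) holds. ∎

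**Proposition A.6.** *Let $A_1,A_2$ be bases on the same support, one of them bounded, and let $A$ have them as reducts. Then $A$ is a $T$-base iff $S\neq\emptyset$. In that case $T$ amalgamates over $A$ iff $A_1,A_2$ match.*

*Proof.* The models of $T$ extending $A$ are exactly the gluings of a model of $T_1$ extending $A_1$ and a model of $T_2$ extending $A_2$, along a bijection over $A$. Their sizes form the set $S$. This gives the first assertion.

Suppose $T$ amalgamates over $A$. Let $N\supseteq A$ be a model of size $\max S$, with reducts $N_i$. Every model $M\supseteq A$ of $T$ embeds into $N$ over $A$, because an amalgam of $M$ and $N$ is no larger than $N$. Taking reducts gives the first condition of Definition 3.4.

It also follows that all gluings of $N_1$ and $N_2$ are isomorphic over $A$. An isomorphism between the gluings along $\pi$ and $\rho$ amounts to a pair $g_i\in\mathrm{Aut}(N_i/A_i)$ with $\rho=g_2\pi g_1^{-1}$. This gives the second condition.

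Conversely, suppose the bases match, and let $M\supseteq A$ be a model of $T$. Embed its reducts into $N_1$ and $N_2$ over $A$, and complete the induced partial bijection $N_1\to N_2$. Then $M$ embeds into a gluing of $N_1$ and $N_2$. These gluings are all isomorphic over $A$, so any one of them serves as an amalgam. ∎

*Proof of Theorem 3.5.* All bases of $T_1$ and $T_2$ are admissible, by Theorem 2.1. The reducts of a $T$-base are bases of equal cardinality. Conversely, two bases of equal cardinality can be placed on one support. The result is a $T$-base unless we are in the bounded case with $S=\emptyset$, where the bases match by definition. Propositions A.5 and A.6 therefore show that the matching condition is equivalent to amalgamation over all $T$-bases. Apply Theorem 2.1. ∎

### A.3 Proofs for Section 4

Call a base *discrete* if it is transitive and $E\cup\{x\}$ is closed for every point $x$. By (1), symmetric bases are discrete and twinned bases are not.

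**Lemma A.7.** *Let a theory amalgamate over all infinite bases, and let $k\in\{0,1\}$. If every infinite base of defect $k$ is discrete or twinned, then every discrete infinite base of defect $k$ is symmetric.*

*Proof.* Let $A$ be discrete, infinite and of defect $k$, and take $x\in\Omega\setminus E$. We first show that $A'=A\cup\{x\}$ is a substructure. Since $A\cup E\cup\{x\}$ is one, we only have to exclude that $E=\{e\}$ and $t(x)=e$ for a term $t$ over $A$.

In that event, transitivity gives $t(x')=e$ for all $x'\in\Omega\setminus E$. On the other hand, $t(a)\neq e$ for each of the infinitely many $a\in A$. By compactness, some base extending $A\cup E$ has a new element $x'$ with $t(x')\ne e$. This contradicts (U1).

Thus $A'$ is a base with universal domain $U$ and group $G_{(\{x\})}$. It has the same set $E$, so it is discrete or twinned. Suppose it is twinned. By transitivity this holds for every choice of $x$. By (1), the closure of any two points of $\Omega\setminus E$ then has exactly three points outside $E$, and adjoining a further point enlarges that closure by exactly two points. This contradicts Lemma A.3 with $C=E$, $a=2$ and $b=1$.

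Hence $A'$ is discrete. Iterating, the pointwise stabilizer of any finite subset of $\Omega\setminus E$ is transitive on the rest of $\Omega\setminus E$. Also $G=G_{(E)}$, because $|E|\le1$. So $A$ is symmetric. ∎

We need one elementary fact:
$$\text{if all $l$-subsets of an infinite invariant set $W$ are conjugate, where $1\le l<\aleph_0$, then $W$ is one orbit.}\tag{3}$$
Otherwise $W$ has an infinite proper invariant subset, which contains some $l$-sets and not others.

*Proof of Theorem 4.2.* We first show that if the union amalgamates over infinite bases, then both levels are finite. Let $B,B'$ be countable extensions in $\mathcal K(T_1)$ of an infinite base $A_1$. Enlarge them to countable models of $T_1$ with infinitely many elements outside $A_1$. Choose a countable model $M$ of $T_2$ with an infinite and co-infinite substructure $A_2$. Extend one bijection $A_1\to A_2$ to bijections $B\to M$ and $B'\to M$. These expand $B,B'$ to models of the union with a common infinite base, and the reduct of an amalgam amalgamates $B,B'$. The argument for $T_2$ is the same.

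So assume both levels finite. By Proposition A.5, we must show that all infinite bases match iff the levels sum to at most $6$. For the rest of the proof, all bases are infinite.

**Suppose the sum is at most $6$.** We may assume $\ell(T_2)\le3$, so always $E_2=\emptyset$. A base $A_1$ of defect $0$ matches every $A_2$ by (M1). Let $A_1$ have positive defect. If $\ell(T_1)=6$, then $\ell(T_2)=0$ and (M2) applies. Otherwise $\ell(T_1)\in\{4,5\}$, the defect is $1$, and $A_2$ is transitive. If $A_1$ is symmetric, (M3) applies. If it is twinned, then $\ell(T_1)=5$ and $\ell(T_2)\le1$, so (M2) or (M5) applies.

**Suppose all bases match.** If both levels are at most $3$, we are done. So assume $\ell(T_1)\ge4$, which means that some $T_1$-base has positive defect. Every $T_2$-base matches it and therefore has defect $0$. Every $T_2$-base is also transitive, either by (M2) or by the last assertion of Proposition A.5 together with (3). Thus $\ell(T_2)\le2$. If $\ell(T_2)=0$ we are done, so assume $\ell(T_2)\in\{1,2\}$.

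We record a consequence of (M4):
$$\text{if (M4) holds with $k=1$ and $|X_1|\ge2$, then $A_1$ is discrete.}\tag{4}$$
Indeed, $A_1$ is transitive by (3) with $l=|X_1|-1$. Each set $E_1\cup\{x\}$ is an intersection of conjugates of $X_1$, so it is closed.

By Lemma A.7 with $k=0$, some $T_2$-base $A_2$ is not discrete. Since it is transitive, none of its singletons is closed. Let $A_1$ be any $T_1$-base of positive defect $k$. Pattern (M2) is unavailable for this pair, so $k$ is finite and all $k$-subsets of $\Omega_2$ are conjugate. Lemma A.2 with $D=\emptyset$ forces $k=1$.

Under (M3), $A_1$ is symmetric. Under (M4), we have $|X_2|\ge2$, so $A_1$ is discrete by (4). Under (M5), it is twinned. Lemma A.7 with $k=1$ now gives $\ell(T_1)\le5$.

It remains to show that $\ell(T_1)=5$ implies $\ell(T_2)\le1$. Choose a twinned $A_1$ of defect $1$, and let $A_2$ be any $T_2$-base. Pattern (M3) is impossible. Under (M2) or (M5), $A_2$ is symmetric or twinned. Under (M4), statement (4) forces $|X_2|=1$, so $A_2$ is discrete. Lemma A.7 with $k=0$ gives $\ell(T_2)\le1$.

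The assertions about interpolation follow from Theorem 2.1, since the union has no finite base if one component has none. ∎

*Proof of Corollary 4.3.* We may assume that $T_1$ is consistent, so it has an infinite model. Let $\phi$ witness that $T_2$ splits. Choose a $T_2$-base containing the parameters of $\phi$ and infinitely many solutions of both $\phi$ and $\neg\phi$. If $\ell(T_2)\le2$, its set $\Omega$ is one orbit. But compactness and (U1) give solutions of both formulae in $\Omega$, a contradiction.

Hence $\ell(T_2)\ge3$, and Theorem 4.2 gives $\ell(T_1)\le3$. All $T_1$-bases are infinite, so Proposition 3.2 completes the proof. ∎

*Proof of Corollary 4.4.* By Lemma A.4 and Proposition 3.2, the union of two theories of level at most $3$ again has level at most $3$. Induction and Theorem 2.1 give sufficiency.

Conversely, suppose the whole union interpolates. By Theorem 4.2, every partial union has finite level, so it amalgamates over infinite bases. Suppose, say, that $\ell(T_1)\ge4$. The theorem then shows that $T_2$, $T_3$ and $T_2\cup T_3$ have level at most $2$.

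For $i=2,3$, since $\ell(T_i)\neq0$, Lemma A.7 gives an infinite base $A_i$ and a point $y_i$ such that $\{y_i\}$ is not closed. The set $A_i\cup\{y_i\}$ is not a substructure, because it would have positive defect. Hence some term $t_i$ over $A_i$ has $t_i(y_i)\in\Omega_i\setminus\{y_i\}$.

Place $A_2,A_3$ on one support. A link sending $y_2$ to $y_3$ may send $t_2(y_2)$ either to $t_3(y_3)$ or to another point. Thus both $t_2(y)=t_3(y)$ and its negation have solutions outside the combined base, in suitable extensions of it. By (U1), this contradicts $\ell(T_2\cup T_3)\le2$. ∎
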